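# Thresholds, probing, and reductions for random Steiner tree instances with dense terminals

Claude

*Autonomous unpublished manuscript*

**Abstract** Reduction techniques are the main reason why large instances of the Steiner tree problem in graphs (SPG) can be solved to optimality, but little is proved about how much they remove. This article introduces a recursive reduction method. With high probability it solves two families of random instances exactly in time $n^{O(\log n)}$, although both terminals and non-terminals may be linear in number. The first family is the complete graph with independent exponential costs and at most $\varepsilon n$ non-terminals, for a small absolute constant $\varepsilon$. The second family allows any graph and any base costs. Here the costs are perturbed by independent multiplicative noise with polynomial tails, and each vertex is independently a non-terminal with a probability that is small in terms of its degree and the noise. In both families the expected number of undecided edges falls geometrically with the recursion depth, down to a small additive term. If $\varepsilon$, or the corresponding probability, is polynomially small, the running time is polynomial.

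**Keywords** Steiner tree problem · Reduction techniques · Average-case analysis · Smoothed analysis

**Mathematics Subject Classification** 90C27 · 68Q87 · 90C35

## 1 Introduction

An instance of the *Steiner tree problem in graphs* (SPG) consists of a connected undirected graph $G=(V,E)$, positive edge costs $c$, and a set $T\subseteq V$ of *terminals*. The task is to find a cheapest tree in $G$ that contains $T$. The problem is $\mathcal{NP}$-hard, yet instances with more than $10^5$ vertices are solved to optimality. This success is due above all to reduction techniques, which delete or contract edges without changing the optimum. The classic example is the bottleneck Steiner distance test [9]. Such tests carried the solver of Polzin and Vahdati Daneshmand [19]. Rehfeldt and Koch [20] advanced the state of the art by strengthening them with implied profits, conflicts, and extensions. On several of their benchmark sets, presolving leaves only a few percent of the edges.

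Theory does not account for this behavior. Results on a reduction test typically show that it is valid, or that it dominates another test. They do not say how much of an instance it removes. The classic exact algorithms are exponential in the number of terminals [8] or of non-terminals [13]; see [12] for a recent worst-case bound. Work on random instances has concentrated on the optimal cost, on near-optimal solutions, and on heuristics [2,3,5,17]. Efficient exact solution is known for random integer programs with a constant number of constraints [7]. The general smoothed analysis [22] of Beier and Vöcking [4] requires a pseudo-polynomial algorithm, and so does not apply to the SPG. We know of no polynomial or quasi-polynomial bound for the exact solution of random SPG instances with continuous costs in which terminals and non-terminals are both linear in number.

This article proves a quasi-polynomial bound, and obtains it by reductions.

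### 1.1 Contribution

Every edge has a *threshold*: the cost below which it enters the minimum Steiner tree. The distances of [9,20] are upper bounds on this threshold that are read off the graph. We instead bound thresholds by running the reduction method itself on auxiliary instances. The main contributions are as follows.

- We introduce a reduction method Probe with a depth parameter $r$. Its decisions are correct with probability one, and it takes time $n^{O(r+1)}$.
- We analyze it on **arbitrary graphs** (Theorem 1). The costs are independent with $\kappa$-doubling densities, which covers arbitrary base costs under log-Laplace noise. Each vertex $v$ is independently a non-terminal with probability at most $\varepsilon(2\kappa)^{-20\deg v}$, where $\varepsilon\le 1/2$. Then at most $\varepsilon^{r+1}n+n^{-2}$ edges remain undecided in expectation.
- We prove a similar bound for the **complete graph** with independent exponential costs and at most $\varepsilon n$ non-terminals, for $\varepsilon$ below an absolute constant (Theorem 2).
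- In both models, the SPG is solved exactly in time $n^{O(1+\log n/\log(1/\varepsilon))}$ with high probability (Theorem 3). If the terminals of the first model are prescribed instead of random, the problem stays hard under small noise, however few the non-terminals are (Proposition 1).

For constant $\varepsilon$ we do not reach polynomial time, and the admissible constants are very small. The results concern the new method, not the tests implemented in [20].

Several ingredients have precedents. Lemma 2 is the contraction and deletion step of Eppstein [10] for spanning trees. Counting objects by the effect they would have if inserted is in the spirit of the sampling lemma of [16]. Our margin estimates are isolation arguments as in [4], and the random marks in Lemma 3 follow a standard rounding idea for 0-extension [6]. The name probing is taken from integer programming [21]. Recursion on modified instances, with an error that shrinks with the depth, is the pattern of [11,23]. There the error decays with graph distance. In the SPG, distant non-terminals can interact through one long cycle, and we control the error by a rank count instead.

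### 1.2 Preliminaries and notation

We write $n$ for the number of vertices of the input and $\log$ for the binary logarithm. For a vector $x$ and an edge set $F$ we set $x(F):=\sum_{e\in F}x_e$. The optimal value of an instance $I$ is $\mathrm{opt}(I)$, and $S(I)$ is the edge set of its minimum Steiner tree. In all instances passed to our algorithms, distinct edge sets have distinct costs with probability one, and we assume this throughout. Operations on real numbers, including sampling, take unit time. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

## 2 From thresholds to reductions

This section sets up the framework used for both models. A *reduction method* labels each edge as *fixed*, *deleted*, or *open*. It may be randomized, but fixed edges must belong to $S(I)$ and deleted edges must not.

### 2.1 Bounding a threshold

Let $I_t$ be the instance $I$ with the cost of one edge $e$ changed to $t$. Then $\mathrm{opt}(I_t)=\min\{t+a,b\}$, where $a$ and $b$ do not depend on $t$. The number $\tau:=b-a$ is the *threshold* of $e$. The edge is used if $t<\tau$ and unused if $t>\tau$. Any reduction method gives certified bounds on $\tau$.

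**Lemma 1** *Let $0\le\alpha<\beta$ and $h>0$. Let $\psi(t)$ be the probability that a given reduction method leaves $e$ open on $I_t$. With at most $\lceil(\beta-\alpha)/h\rceil$ calls to the method one can compute an interval that contains $\mathrm{opt}(I_\beta)-\mathrm{opt}(I_\alpha)$ and has expected length at most*
$$h+\int_\alpha^\beta\psi(t)\,dt .$$

*Proof* The difference equals $\tau'-\alpha$, where $\tau'$ is the point of $[\alpha,\beta]$ closest to $\tau$. Call the method at the points of a uniformly shifted grid of mesh $h$ in $[\alpha,\beta]$. Let $t^-$ be the largest point at which $e$ is fixed, or $\alpha$ if there is none. Let $t^+$ be the smallest point at which $e$ is deleted, or $\beta$ if there is none. Then $t^-\le\tau'\le t^+$.

The edge is open at every grid point strictly between $t^-$ and $t^+$. So $t^+-t^-\le h(1+N)$, where $N$ counts the grid points at which $e$ is open. Finally, $h\,\mathbb E N=\int_\alpha^\beta\psi$. □

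### 2.2 Pieces

We consider instances together with a family of disjoint vertex sets, called *pieces*. The pieces cover all non-terminals, and no edge joins two different pieces. For a piece $Q$, let $E_Q$ be the set of edges with an endpoint in $Q$, and let $m_Q:=|E_Q|$. Edges in no set $E_Q$ are *plain*. Both endpoints of a plain edge are terminals.

A *state* of $Q$ is a subset of $E_Q$, and the *true state* is $S(I)\cap E_Q$. A piece is *closed* once its true state is known, and *open* otherwise. One open piece can influence edges anywhere in the graph. However, it cannot influence many.

**Lemma 2** *Suppose that the open pieces have $p$ edges in total. Then one can label the edges in polynomial time so that at most $2p$ of them are open.*

*Proof* Let $P$ be the set of plain edges. For $F\subseteq E\setminus P$, let $B(F)$ be the set of plain edges whose endpoints are not connected by $F$ together with the cheaper plain edges. Thus $B(F)$ is a minimum spanning forest of $P$ after $F$ has been contracted. All endpoints of plain edges lie on the minimum Steiner tree. Hence $S(I)\cap P=B(F^*)$ for $F^*:=S(I)\setminus P$.

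Let $F^-$ be the union of the true states of the closed pieces. Let $F^+$ consist of $F^-$ and all edges of open pieces. From $F^-\subseteq F^*\subseteq F^+$ we obtain
$$B(F^+)\subseteq S(I)\cap P\subseteq B(F^-).$$
Contracting one more edge lowers the size of a spanning forest by at most one, so $|B(F^-)\setminus B(F^+)|\le p$. Leave these edges and the edges of open pieces open. All other edges are determined. □

### 2.3 The framework

Algorithm 1 describes the method. At depth zero it consists of two spanning tree computations.

**Algorithm 1:** Probe$(r,I)$

1. Declare all pieces open.
2. If $r\ge1$, apply the *piece test* to each piece $Q$ with $m_Q\le\log n$. The test calls Probe$(r-1,\cdot)$ on auxiliary instances. Close $Q$ if the test discards all states but one.
3. Label the edges by Lemma 2.

The piece test depends on the model and is given in Sects. 3.2 and 4.2. In both cases it assigns to a state a value that is at least $\mathrm{opt}(I)$, with equality for the true state. It bounds differences of these values by Lemma 1, and it discards a state whose value provably exceeds that of another. So the true state is never discarded. Both tests make polynomially many calls, and induction on $r$ gives the following.

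**Observation 1** *Probe$(r,\cdot)$ is a reduction method with running time $n^{O(r+1)}$.*

The idea of the analysis is as follows. A piece stays open only if its costs fall into a narrow window. By Lemma 1, the width of this window is governed by the probability that a *plain* edge in the place of the piece stays open one level lower. Pieces are much rarer than plain edges. By Lemma 2, on the other hand, open plain edges are no more numerous than the edges of open pieces. Together, these facts give a contraction.

## 3 From perturbed costs to reductions on arbitrary graphs

A density $f$ on $(0,\infty)$ is *$\kappa$-doubling* if $f(x)\le\kappa f(y)$ whenever $x/2\le y\le2x$. For example, let $c(e)=b_e\exp(\sigma\xi_e)$, where $b_e>0$ is any base cost and $\xi_e$ is a standard Laplace variable. This *log-Laplace noise* changes costs by a typical relative amount $\sigma$. It gives a $\kappa$-doubling density with $\kappa=2^{1+1/\sigma}$.

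**Model A.** The graph $G$ is any simple connected graph with $n\ge2$. Each cost $c(e)$ has its own $\kappa$-doubling density $f_e$. Each vertex $v$ is a non-terminal with probability
$$\varepsilon_v\le\varepsilon\,(2\kappa)^{-20\deg v},\qquad\text{where }0<\varepsilon\le 1/2 .$$
All these choices are independent.

For constant $\kappa$ and $\varepsilon$, the model allows linearly many non-terminals in every graph of bounded average degree, and in particular in every planar graph. The pieces are the connected components of $G-T$. If $T=\emptyset$, we delete all edges.

**Theorem 1** *In Model A, the expected number of edges left open by Probe$(r,\cdot)$ is at most $\varepsilon^{r+1}n+n^{-2}$.*

### 3.1 Simulating a state by terminals

We want to evaluate the states of a piece on instances in which its vertices are terminals. The difficulty lies with the vertices that a state does not use. Once they are terminals, they offer connections that are too cheap. We neutralize them by raising some costs. The total raise has to be small, so that the new instance is not too unlikely.

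Fix a piece $Q$ and write $m:=m_Q$. For $e\in E_Q$, let $\hat c_e$ be the largest power of two not exceeding $c(e)$, and set $a_e:=2\hat c_e$. For a state $F$, let $Y$ be the set of vertices of $Q$ not incident to $F$, and let $Z:=T\cup(Q\setminus Y)$.

A *path through $Y$* has distinct ends in $Z$, has at least one inner vertex, and has all its inner vertices in $Y$. A vector $y\ge a$ on $E_Q$ *blocks* $F$ if every path through $Y$ contains an edge $e$ with the following property: the ends of the path are linked by a sequence of vertices of $Z$ whose consecutive $a$-distances within $E_Q$ are smaller than $y_e$. In other words, $y_e$ exceeds a bottleneck Steiner distance between the ends.

**Lemma 3** *From $\hat c$ and $F$ one can compute in polynomial time a vector $y$ that blocks $F$ and satisfies $\sum_{e\in E_Q}\log(y_e/a_e)\le3m$.*

*Proof* Let $D(v)$ be the $a$-distance from $v$ to $Z$ within $E_Q$. For an edge $e=\{u,v\}$ with an endpoint in $Y$, define
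$$\alpha_e:=\min\{D(u),D(v)\},\qquad \beta_e:=\tfrac12\big(D(u)+D(v)+a_e\big).$$
The interval $[\alpha_e,\beta_e]$ contains $D(u)$ and $D(v)$, and has length at most $a_e$. For $\theta\in[0,1)$, call the numbers $2^{i+\theta}$ with $i\in\mathbb Z$ *marks*. Set $y_e:=\max\{a_e,4\beta_e\}$ if $[\alpha_e,\beta_e]$ contains a mark. Set $y_e:=a_e$ for all other edges of $E_Q$.

Consider a path through $Y$, and let $\rho$ be the largest $\beta_e$ on it. The intervals of its edges cover $[0,\rho]$. So one of them contains a mark greater than $\rho/2$, and that edge has $y_e>2\rho$. Now replace each vertex of the path by a nearest vertex of $Z$. Consecutive vertices of the resulting sequence have distance at most $2\rho$. Thus $y$ blocks $F$ for every $\theta$.

Choose $\theta$ uniformly. If $\beta_e\le2a_e$, then $\log(y_e/a_e)\le3$. Otherwise, let $w:=\beta_e/a_e>2$. The interval contains a mark with probability at most $-\log(1-1/w)\le2/w$. So the expectation of $\log(y_e/a_e)$ is at most $(2/w)\log(4w)\le3$. Hence some $\theta$ satisfies the bound. Only $O(m)$ vectors $y$ arise as $\theta$ varies, and we try them all. □

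For a positive vector $x$ on $E_Q$, let $I^x$ be the instance obtained from $I$ by making all vertices of $Q$ terminals and giving $E_Q$ the costs $x$. Let $M(F,x)$ be the minimum $x$-cost of a forest that joins every vertex of $Y$ to $Z$. Define
$$U(F,x):=\mathrm{opt}(I^x)-M(F,x)+c(F)-x(F).$$

**Lemma 4** *Let $y$ block $F$. Suppose that $x_e\le c(e)$ for $e\in F$ and $x_e\ge y_e$ for $e\in E_Q\setminus F$. Then $U(F,x)\ge\mathrm{opt}(I)$, with equality if $F$ is the true state.*

*Proof* Extend $x$ by $c$ outside $E_Q$. Let $S:=S(I^x)$, and let $S_Y$ consist of its edges with an endpoint in $Y$. After $Z$ is identified to a single vertex, $S_Y$ connects $Y$ to this vertex. Let $\Phi\subseteq S_Y$ be a spanning tree of the resulting graph with minimum $x$-cost. Then $x(\Phi)\ge M(F,x)$.

In $G$, each component of $\Phi$ contains exactly one vertex of $Z$. Contract it into that vertex. This turns $S$ into a tree in which each $e\in S_Y\setminus\Phi$ joins two distinct vertices $t,t'\in Z$. Together with edges of $\Phi$, the edge $e$ forms a path through $Y$ from $t$ to $t'$. By the choice of $\Phi$, it has the largest $x$-cost on this path. No edge of the path is in $F$, so $x\ge y$ on it. Since $c\le a$, the vertices $t$ and $t'$ are therefore linked by a sequence in $Z$ whose consecutive $c$-distances are smaller than $x_e$.

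Remove the edges of $S_Y\setminus\Phi$ one at a time. If removing $e$ disconnects the current graph, then two consecutive vertices of its sequence lie on different sides. A shortest path between them restores connectivity at a cost below $x_e$. We end with a connected subgraph of $G$ that contains $T$. Its $c$-cost is at most
$$c(S\setminus S_Y)+x(S_Y\setminus\Phi)\le x(S)-x(\Phi)+c(F)-x(F)\le U(F,x).$$

Finally, let $F$ be the true state. Then $S(I)$, together with a forest attaining $M(F,x)$, is feasible for $I^x$. Thus $\mathrm{opt}(I^x)\le\mathrm{opt}(I)-c(F)+x(F)+M(F,x)$. □

### 3.2 The piece test

The test compares every pair of distinct states $F,F'$. Let $y$ be the componentwise maximum of their two vectors from Lemma 3. It blocks both states, and
$$\sum_{e\in E_Q}\log(y_e/a_e)\le6m. \tag{1}$$
Draw independent uniform numbers $u_e\in[1,2]$. Give each edge the *low* value $u_e\hat c_e/2$ and the *high* value $u_ey_e$. Let $x$ be low on $F$ and high elsewhere, and define $x'$ in the same way from $F'$. Lemma 4 applies to $(F,x)$ and to $(F',x')$.

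Turn $x$ into $x'$ by changing the edges of the symmetric difference $F\triangle F'$ one at a time. For each such edge $e$, apply Lemma 1 to Probe$(r-1,\cdot)$ with mesh $\hat c_e/n^4$. This gives an interval, of length $\ell_e$ say, for the change of the optimal value. By (1) and $m\le\log n$, the number of calls is polynomial.

All other terms of $U(F,x)-U(F',x')$ can be computed directly. So we obtain an interval of length $\ell:=\sum_e\ell_e$ that contains this difference. We discard $F$ if the interval is strictly positive, and $F'$ if it is strictly negative.

Note that the auxiliary instances depend on the costs of $E_Q$ only through $\hat c$.

### 3.3 Proof of Theorem 1

Let $r\ge1$. Let $p_e$ be the probability that Probe$(r-1,\cdot)$ leaves $e$ open on an instance of Model A. Fix a connected set $Q\ne V$ with $m=m_Q\le\log n$, and condition on the event that $Q$ is a piece.

If $Q$ stays open, then some other state survives its comparison with the true state. So some pair satisfies $|U(F,x)-U(F',x')|\le\ell$. We bound the probability of this event for a fixed pair.

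*The margin.* Condition further on $\hat c$, on the instance outside $E_Q$, and on all random choices of the algorithm. This determines $\ell$. It also determines $U(F,x)-U(F',x')$ up to the term $c(F)-c(F')$. The costs on $E_Q$ remain independent, and $c(e)$ has density at most $\kappa/\hat c_e$. Using the edge of $F\triangle F'$ with the largest $\hat c_e$, we obtain
$$\mathbb P\big(|U(F,x)-U(F',x')|\le\ell\big)\le2\kappa\sum_{e\in F\triangle F'}\mathbb E[\ell_e/\hat c_e]. \tag{2}$$

*The change of measure.* For a cost vector $z$ on $E_Q$, let $\psi_e(z)$ be the probability that $e$ is left open on $I^z$ at depth $r-1$, averaged over the rest of the instance. Lemma 1 gives
$$\mathbb E[\ell_e/\hat c_e]\le n^{-4}+\sum_{\hat c}\mathbb P(\hat c)\int\psi_e\,d\mu_{\hat c}.$$
Under the measure $\mu_{\hat c}$, the coordinate $z_e$ has density $1/\hat c_e$ on $[\hat c_e/2,2y_e]$. Every other coordinate is an independent low or high value. Hence $\mu_{\hat c}$ has density at most $\prod_g2/\hat c_g$, where $g$ ranges over $E_Q$.

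For $z$ in the support of $\mu_{\hat c}$, set $j_g:=\lceil|\log(z_g/\hat c_g)|\rceil$. Then $j_g\le3+\log(y_g/a_g)$, so $\sum_gj_g\le9m$ by (1). The doubling condition yields
$$\mathbb P(\hat c)\le\prod_g\kappa\,\hat c_gf_g(\hat c_g)\le\kappa^{10m}\prod_g\hat c_gf_g(z_g).$$
Given $z$, the vector $\hat c$ is determined by the numbers $j_g$ and $m$ signs. So at most $2^m\binom{10m}{m}\le2^{11m}$ vectors $\hat c$ contribute at any point $z$. It follows that
$$\mathbb E[\ell_e/\hat c_e]\le n^{-4}+2^{12m}\kappa^{10m}\,\bar\psi_e,\qquad \bar\psi_e:=\int\psi_e(z)\prod_gf_g(z_g)\,dz. \tag{3}$$

The number $\bar\psi_e$ is the probability that $e$ stays open in Model A, given that $Q$ and all its neighbors are terminals. The event that $Q$ is a piece is $\prod_{v\in Q}\varepsilon_v/(1-\varepsilon_v)$ times as likely as this condition. Since $|Q|\le m\le\sum_{v\in Q}\deg v$, this factor is at most $\eta_Q:=\varepsilon\,2^m(2\kappa)^{-20m}$. Thus
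$$\mathbb P(Q\text{ is a piece})\le\eta_Q,\qquad \mathbb P(Q\text{ is a piece})\,\bar\psi_e\le\eta_Q\,p_e. \tag{4}$$

*Summation.* There are at most $4^m$ pairs of states. From (2)–(4) and $4m\le4^m$ we obtain
$$2m\,\mathbb P(Q\text{ is an open piece})\le\varepsilon\,2^{17m}\kappa^{11m}(2\kappa)^{-20m}\sum_{e\in E_Q}(p_e+n^{-4})\le\varepsilon\,8^{-m}\sum_{e\in E_Q}(p_e+n^{-4}).$$

For every vertex $v$, the sum of $2^{-m_Q}$ over all connected sets $Q\ni v$ is at most one. To see this, keep each edge of $G$ with probability $1/2$. The events that all edges inside $Q$ are kept and all edges leaving $Q$ are dropped are disjoint, and have probabilities $2^{-m_Q}$. Consequently, $\sum_{Q:\,e\in E_Q}8^{-m_Q}\le1/2$ for every edge $e$. The same fact bounds the contribution of the untested pieces:
$$\sum_{Q:\,m_Q>\log n}2m_Q\,\varepsilon\,2^{-20m_Q}\le\varepsilon n^{-4}\sum_Q2^{-m_Q}\le\varepsilon n^{-3}.$$

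Let $q_r$ be the expected number of open edges at depth $r$. Lemma 2 now gives
$$q_r\le\tfrac\varepsilon2\big(q_{r-1}+|E|n^{-4}\big)+\varepsilon n^{-3}\le\varepsilon q_{r-1}+\tfrac12n^{-2}.$$
Since $q_0\le2\sum_v\varepsilon_v\deg v\le\varepsilon n$, the theorem follows by induction. □

## 4 From complete graphs to pieces

This section treats the classic random model of [2,3,5]. Degrees are now unbounded, and the cost distribution is not doubling, so a different piece test is needed.

**Model B.** The graph is complete, and the costs are independent and exponential with mean $n$. The terminal set is fixed and omits at most $\varepsilon n$ vertices, where $\varepsilon\ge n^{-1/2}$.

We regard the cost of an edge as the first point of a Poisson process of rate $1/n$, and add the later points as parallel edges. The algorithm can sample these edges itself, and they do not change the optimum.

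**Theorem 2** *There are constants $\varepsilon_0>0$ and $C$ with $C\varepsilon_0\le1/2$ such that the following holds in Model B for $\varepsilon\le\varepsilon_0$. Let $\delta:=C\varepsilon$ and $r\le\log^2n$. Let $N_r$ be the number of edges left open by a polynomial-time presolving step followed by Probe$(r,\cdot)$. Then there is an event $\mathcal E$ of probability $1-o(1)$ with*
$$\mathbb E[N_r\mathbf 1_{\mathcal E}]\le\delta^{r+1}n+2\delta\log n .$$

### 4.1 Presolving

We first describe a class of random instances that is suitable for the recursion. Let $A:=1000$, and let $\lambda\ge10$ be a constant that is chosen below. An *ensemble* consists of a set $R$ of at least $0.9n$ terminals and three independent parts.

- The *core edges* form a Poisson process on the pairs of $R$, with rate $1/n$ and costs in $(0,\lambda)$. It is conditioned on connecting $R$.
- There is a list of pieces, disjoint from $R$, whose graphs are fixed. Every edge that leaves a piece ends at an independent uniform vertex of $R$, called a *port*. The costs of the edges of the pieces are independent of the ports. Each of these costs has density at most one, given all the others.
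- The *background* is a fixed set of further terminals and plain edges.

Every piece and every background vertex is connected to $R$. The ensemble has *weight* $\delta$ if $\sum_QA^{m_Q}\le\delta n$.

Call an edge *cheap* if its cost is at most $1/4$. Let $\Gamma(J)$ be the graph of the cheap edges of an instance $J$. We say that $J$ is *$b$-regular* if two conditions hold:

1. At most $\log n$ vertices lie in components of $\Gamma(J)$ that contain a cycle.
2. Deleting at most $b$ suitable edges from $\Gamma(J)$ leaves components of size at most $n^{1/4}$ whose squared sizes sum to at most $2n$.

If $b\le\log^3n$ and $n$ is large, the squared component sizes of $\Gamma(J)$ then sum to at most $3n$.

**Lemma 5** *There are constants $\lambda$, $\varepsilon_0$, and $C$ such that for $\varepsilon\le\varepsilon_0$, polynomial-time edge deletions turn an instance of Model B into an instance $J$ with the following properties. W.h.p. $J$ is $0$-regular. Moreover, w.h.p. its distribution, given suitable partial information, is an ensemble of weight $C\varepsilon$.*

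*Proof* Let $R$ be the largest component of the graph of terminal–terminal edges with cost at most $\lambda$. Let $W:=V\setminus R$, and assume $\varepsilon_0\le0.05$. By the theorem on the giant component [15], w.h.p. $|T\setminus R|\le e^{-\lambda/2}n$, and so $|R|\ge0.9n$. Condition on such a set $R$. Since $|R|>n/2$, the condition says only that the edges of cost at most $\lambda$ connect $R$ and do not join it to another terminal.

Set $z(v):=\lambda$ for $v\in R$. For $v\in W$, let $z(v)$ be the maximum of $\lambda$ and the cost of the cheapest edge from $v$ to $R$. Delete every edge $\{u,v\}$ that costs more than $\max\{z(u),z(v)\}$. This is the bottleneck Steiner distance test: $u$ and $v$ are joined by a path of cheaper edges whose inner vertices are terminals in $R$.

The pieces are those components of the remaining graph on $W$ that contain a non-terminal. The other components, with their incident edges, form the background. No cheap edge has been deleted, so $\Gamma(J)$ is a Poisson random graph of mean degree $1/4$. Standard results on subcritical random graphs [14,15] show that $J$ is $0$-regular w.h.p.

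*The distribution.* Condition on $R$, on the background, on the graphs of the pieces without their ports, and on the set of vertices with $z(v)>\lambda$. The core edges and the ports then have the required distribution.

Consider the cost of an edge of a piece, given all other such costs. If it does not define a value $z(v)>\lambda$, it is uniform on an interval of length at least $\lambda$. If it does, its density is proportional to $e^{-\varphi(t)}$ on a half-line $[t_0,\infty)$, where
$$\varphi(t)=\frac1n\Big(|R|\,t+\sum_{u\in W\setminus\{v\}}\max\{t,z(u)\}\Big).$$
Since $0\le\varphi'\le1$, this density is at most one as well.

*The weight.* Now condition on $R$ only. The values $z(v)-\lambda$ for $v\in W$ are independent, and each is dominated by an exponential variable of rate $0.9$. Let $B:=A^2$. Set $w(v):=B$ for terminals and $w(v):=Be^{B\lambda}$ for non-terminals, and let $g(v):=w(v)e^{z(v)/\lambda}$. We have $\mathbb E[z(v)e^{z(v)/\lambda}]\le4\lambda$. By the law of large numbers, w.h.p.
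$$\frac Bn\sum_{v\in W}z(v)g(v)\le5\lambda B^2\big(e^{-\lambda/2}+\varepsilon e^{B\lambda}\big)\le\frac1\lambda, \tag{5}$$
provided that we choose first $\lambda$ large and then $\varepsilon_0$ small. Likewise, w.h.p. $\sum_{v\notin T}g(v)\le C\varepsilon n/2$ for a constant $C$. Condition on such values of $z$.

A terminal in $W$ keeps one edge to $R$. A non-terminal keeps a number of edges to $R$ that is dominated by $1+\mathrm{Poisson}(\lambda)$. In both cases, $B$ raised to this number has expectation at most $w(v)$. The number of edges kept between $u,v\in W$ is Poisson with mean at most $z(u)z(v)/n$.

Explore the piece of $v$, and treat each edge found within $W$ as leading to a new copy of its endpoint. This dominates the piece by a branching process. Let $G_i(v)$ be the expectation of $B$ raised to the number of edges at the first $i$ generations. Then $G_0=1$, and
$$G_{i+1}(v)\le w(v)\exp\Big(z(v)\,\frac Bn\sum_{u\in W}z(u)G_i(u)\Big).$$
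By (5) and induction, $G_i\le g$ for all $i$.

Go through the non-terminals in a fixed order. Let $X_v:=A^{m_Q}$ if $v$ starts a new piece $Q$, and $X_v:=0$ otherwise. The domination holds whatever has been explored before. So the conditional first and second moments of $X_v$ are at most $g(v)$. The sum of the $X_v$ minus their conditional means therefore has variance at most $C\varepsilon n/2$. By Chebyshev's inequality, w.h.p. $\sum_vX_v\le C\varepsilon n$. □

We decrease $\varepsilon_0$ further so that $\varepsilon_0\le\min\{1/(2C),1/C^2\}$.

### 4.2 The piece test

Let $Q$ be a piece of $J$, and let $J'$ be the instance without $Q$ and $E_Q$. We say that $Q$ is *tame* if its ports lie in pairwise distinct components of $\Gamma(J')$, all of which are trees. A piece that is not tame is left open.

For a tame piece, first discard all states that fail to join each terminal of $Q$ to a port. Any other state $F$ partitions the ports into its connected classes. Let $J'/F$ be obtained from $J'$ by identifying each class to a single vertex, and set
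$$U(F):=c(F)+\mathrm{opt}(J'/F).$$
Then $U(F)\ge\mathrm{opt}(J)$, with equality for the true state.

We bound $\mathrm{opt}(J')-\mathrm{opt}(J'/F)$ by performing the identifications one at a time. Identified vertices do not occur in an ensemble, so we simulate them by cheap edges. A *cluster* is a component of the graph of cheap core edges on $R$. A class $v_1,\dots,v_l$ of ports is processed as follows, for $i=1,\dots,l-1$:

1. Choose a uniform vertex $x_i$ of the current cluster of $v_1$, and add the core edge $\{x_i,v_{i+1}\}$.
2. Apply Lemma 1 to this edge and to Probe$(r-1,\cdot)$, with the range $[0,\lambda]$ and mesh $1/n$.
3. Keep the edge, with a cost that is uniform in $(0,1/4)$.

Once the class is finished, replace its added edges by a path $v_1,\dots,v_l$ of background edges with independent uniform costs in $(0,1/4)$.

To see that this is correct, note that a cheap edge between two terminals that is a bridge of $\Gamma$ belongs to every minimum Steiner tree. Otherwise it would close a cycle containing an edge that is not cheap, and an exchange would improve the tree. By tameness, this applies to all added cheap edges and to all edges in the clusters of the ports. Contracting these edges shows that attaching at $x_i$ is equivalent to attaching at $v_1$.

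At cost $\lambda$ the new edge is useless, because the core edges connect $R$. At cost zero it performs the next identification. Hence step 2 bounds exactly the decrease of the optimal value caused by that identification.

We obtain an interval for each $U(F)-\mathrm{opt}(J')$. A state is discarded if its interval lies strictly above that of another state. The auxiliary instances do not depend on the costs of $E_Q$.

### 4.3 Proof of Theorem 2

Let $J$ be drawn from an ensemble. Write $J+e_t$ for $J$ with an additional core edge $e$ of cost $t$. Adding an edge preserves connectivity. So the Mecke formula [18] gives, for every nonnegative function $g$,
$$\frac1n\sum_{e\in\binom R2}\int_0^\lambda\mathbb E\,g(J+e_t,e_t)\,dt\le\mathbb E\sum_{e\text{ core edge of }J}g(J,e). \tag{6}$$

The next lemma shows that the auxiliary instances are not much rarer than typical ones. This is the reason for the random choice of $x_i$.

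**Lemma 6** *Let $J_1:=J$, and let $x_1$ be uniform in $R$. Given $(J_i,x_i)$, choose a uniform $v\in R$, and abort if $v$ lies in the cluster of $x_i$. Otherwise, obtain $J_{i+1}$ by adding a core edge $\{x_i,v\}$ whose cost is uniform in $(0,1/4)$, and choose $x_{i+1}$ uniformly in the merged cluster. For every nonnegative $g$, with aborted runs counted as zero,*
$$\mathbb E\,g(J_i,x_i)\le9^{i-1}\,\mathbb E\,g(J_1,x_1).$$

*Proof* By induction it suffices to treat $i=2$. Each pair is chosen with probability $2/|R|^2$, and the cost has density $4$. The added edge is a bridge of its cluster. By (6),
$$\mathbb E\,g(J_2,x_2)\le\frac{8n}{|R|^2}\,\mathbb E\sum_{K}\frac{\text{number of bridges of }K}{|K|}\sum_{x\in K}g(J,x),$$
where $K$ ranges over the clusters of $J$. A cluster has fewer bridges than vertices, and $8n/|R|\le9$. □

Let $n$ be large. Define $q_r(b)$ as the supremum, over all ensembles of weight $\delta$, of
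$$\mathbb E\big[\mathbf 1\{J\text{ is }b\text{-regular}\}\cdot(\text{number of open edges at depth }r)\big].$$
Lemma 2 gives $q_0(b)\le\delta n$. Let $r\ge1$ and $b\le\log^3n$, and write $q:=q_{r-1}(b+\log n)$.

Fix a piece $Q$ and let $m:=m_Q$. Since $A^m\le n$, we have $m\le\log n$, so the piece is tested. If $J$ is $b$-regular, then so is $J'$. The ports of $Q$ are independent of $J'$. Therefore
$$\mathbb P(J'\text{ is }b\text{-regular and }Q\text{ is not tame})\le\binom m2\frac{3n}{|R|^2}+\frac{m\log n}{|R|}\le\frac{3m^2\log n}n. \tag{7}$$

Let $\mathcal T$ be the event that $J'$ is $b$-regular and $Q$ is tame. On $\mathcal T$, each auxiliary instance arises from $J'$ by adding at most $m$ edges, which join distinct tree components of $\Gamma$. So it is $(b+\log n)$-regular.

Consider one application of Lemma 1, in round $i$ of some class, and let $\ell$ be the length of its interval. Condition on the background edges added for the earlier classes. They are independent of $J'$ and of the ports of the current class. So $J'$ with these edges is again drawn from an ensemble of weight $\delta$. We now apply Lemma 1, then Lemma 6, and then (6) to the edge $\{x_i,v_{i+1}\}$. This yields
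$$\mathbb E[\ell\,\mathbf 1_{\mathcal T}]\le\frac1n+9^{i-1}\frac{2n}{|R|^2}\,q\le\frac{1+3\cdot9^mq}{n}. \tag{8}$$

Let $\Lambda$ be the total length of all intervals computed for $Q$. There are at most $m2^m$ of them. If a tame piece stays open, then $|U(F)-U(F')|\le\Lambda$ for two distinct states.

Fix such a pair and an edge $e\in F\triangle F'$, and condition on everything except $c(e)$. This determines $\mathcal T$ and $\Lambda$, and it determines $U(F)-U(F')$ up to the term $\pm c(e)$. The density of $c(e)$ is at most one, so the conditional probability of the inequality is at most $2\Lambda$. There are at most $4^m/2$ pairs. With (7) and (8) we obtain
$$2m\,\mathbb P(J\text{ is }b\text{-regular and }Q\text{ is open})\le\frac{6m^3\log n+2m^28^m(1+3\cdot9^mq)}{n}\le\frac{A^m(q+\log n)}n.$$

Summing over the pieces and applying Lemma 2 gives
$$q_r(b)\le\delta\big(q_{r-1}(b+\log n)+\log n\big).$$
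As $\delta\le1/2$, it follows that $q_r(0)\le\delta^{r+1}n+2\delta\log n$ for $r\le\log^2n$. Take for $\mathcal E$ the event that both conclusions of Lemma 5 hold. □

## 5 Exact solution

The two bounds yield exact algorithms. We run Probe and then enumerate the subsets of the open edges. In Model B we presolve first, and use plain enumeration if presolving fails. Every reduction is valid, so the randomness affects only the running time.

**Theorem 3** *There is an algorithm that returns a minimum Steiner tree with probability one and runs in time*
$$n^{O(1+\log n/\log(1/\varepsilon))}$$
*with probability at least $1-2/n^2$ in Model A, and w.h.p. in Model B with $\varepsilon\le\varepsilon_0$. In particular, the time is $n^{O(\log n)}$ for constant $\varepsilon$, and polynomial if $\varepsilon\le n^{-\gamma}$ for a constant $\gamma>0$.*

*Proof* In Model A, choose $r:=\lceil3\log n/\log(1/\varepsilon)\rceil$. By Theorem 1, the probability that any edge stays open is at most $2/n^2$.

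In Model B, choose $r:=\lceil\log n/\log(1/\delta)\rceil$, and note that $\delta\le\sqrt\varepsilon$. By Theorem 2 and Markov's inequality, w.h.p. at most $\delta\log^2n$ edges stay open. They have at most $n^{\delta\log n}$ subsets, and $\delta\le1/\log(1/\delta)$.

In both cases, Observation 1 bounds the time spent in Probe. □

One might suspect that small pieces and noisy costs already make the problem easy. The following observation, based on the usual reduction from vertex cover, shows that they do not. The random placement of the non-terminals in Model A is essential.

**Proposition 1** *Let $0<\sigma\le1/2$ and $\eta>0$. Consider instances with prescribed terminals in which the non-terminals are pairwise non-adjacent, have degree four, and form at most an $\eta$-fraction of the vertices. Give them unit base costs and log-Laplace noise with parameter $\sigma$. Suppose that an algorithm solves each such instance with probability at least $2/3$. Then one call to it approximates minimum vertex cover in cubic graphs within a factor $1+O(\sigma)$, with probability greater than $1/2$.*

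For small $\sigma$, this approximation problem is $\mathcal{NP}$-hard [1].

*Proof* Let $H$ be a cubic graph with $p$ vertices. Create a root terminal and one terminal for each edge of $H$. For each vertex of $H$, create a non-terminal adjacent to the root and to the terminals of its three edges. Attach further terminals to the root as leaves until the fraction of non-terminals is at most $\eta$. Their edges lie in every Steiner tree, and we ignore them.

The non-terminals of a Steiner tree form a vertex cover $X$ of $H$, and the tree has $|E(H)|+|X|$ edges. Every vertex cover arises in this way. The sum $D$ of $|c(e)-1|$ over the $4p$ edges has expectation $O(\sigma p)$. So $D=O(\sigma p)$ with probability at least $0.9$. The optimal tree for the perturbed costs gives a cover that exceeds the minimum by at most $2D$. The minimum is at least $p/2$, and the claim follows. □

## 6 Conclusion and outlook

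This article has shown that reductions can provably solve, or nearly solve, random SPG instances with dense terminals, including perturbed instances on arbitrary graphs. Two facts drive the proofs. Open plain edges can be charged to open pieces by a rank count. Conversely, an open piece can be charged to an open plain edge of an auxiliary instance, which is a much more likely event.

Several questions remain. The first is whether polynomial time is possible for constant $\varepsilon$. Each auxiliary instance differs from its parent in only a few edges, yet Probe solves it from scratch. The second concerns the noise. Section 3 raises costs by large factors and therefore needs polynomial tails, and we do not know whether bounded noise suffices on arbitrary graphs. Finally, it would be valuable to reach the terminal densities of common benchmark sets, and to prove a comparable decay for the extended reduction techniques of [20] themselves.
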